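# ON THE CONDITIONS FOR CHANNEL CAPACITY

Claude

*Autonomous unpublished manuscript*

**Summary—** A short, self-contained proof is given of Eisenberg's characterization of the inputs that achieve the capacity of a discrete memoryless channel with finite alphabets and no unreachable output symbol. His two conditions, positivity of the output probabilities and a bound on each row, are merged into one inequality between continuous products of powers. The theorem then follows from $x\le e^{x-1}$ and one mixing step. The mixing step is known; the simplification is that the ensuing limit needs no special treatment of zero probabilities, so that no infinite quantity, derivative, or semicontinuity theorem is used. Uniqueness of the optimal output and the solution of the dual problem are obtained as consequences.

---

Let $P=[p_{ij}]$ be an $m\times n$ matrix whose rows $p_1,\dots,p_m$ are probability vectors and none of whose columns is zero. A probability vector $y=(y_1,\dots,y_m)$ will be called an *input*, and $q=yP$ its *output*. The capacity $C$ of the channel $P$ is the value of the problem:

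$$
\text{find an input } y \text{ which maximizes}\quad F(y)=\sum_{i,j}y_ip_{ij}\log\frac{p_{ij}}{q_j}. \tag{1}
$$

Logarithms are to a fixed base $b>1$, and terms with $y_ip_{ij}=0$ are omitted. With $0\log 0=0$ and

$$
r_i=\sum_{j=1}^n p_{ij}\log p_{ij}, \tag{2}
$$

we have

$$
F(y)=\sum_{i=1}^m y_ir_i-\sum_{j=1}^n q_j\log q_j. \tag{3}
$$

The solutions of (1) are characterized by Eisenberg in Ref. 2. His proof passes to a dual problem, solves it by compactness, and recovers an input from the theorem of Fan, Glicksberg and Hoffman on convex inequalities (Ref. 3). Gallager (Ref. 4, Theorem 4.5.1) differentiates the concave function $F$, allowing its partial derivatives to be infinite. Kemperman (Ref. 5) treats arbitrary channels; further history, going back to Shannon, is given in Ref. 6.

The shortest proofs known to us are those of Ref. 7, Chapter 4, and Ref. 8, Sections 4 and 5, both written for more general channels. They use the divergence $D(p\|u)=\sum_j p_j\log(p_j/u_j)$, which takes values in $[0,+\infty]$, and the identity (see Ref. 9)

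$$
\sum_{i=1}^m y_iD(p_i\|u)=F(y)+D(yP\|u). \tag{4}
$$

An optimal input is mixed with a small amount of another input, and that amount is sent to zero. The limit is justified either by the lower semicontinuity of $D$ (Ref. 7) or by two cases, according as $D$ stays finite or not (Ref. 8). Positivity of the output is then deduced as a corollary.

The need for such care can be seen by taking

$$
P=\begin{bmatrix}1&0\\0&1\end{bmatrix},\qquad y=(1-t,\;t).
$$

Here $D(p_2\|yP)=-\log t$, which is unbounded as $t\to0$. On the other hand, $b^{-D(p_2\|yP)}$ is simply $t$. We shall work throughout with quantities of this second kind. The statement to be proved, at the full strength of Ref. 2, is:

**Theorem 1:** A vector $y$, with $q=yP$, solves (1) exactly when

$$
y\ge0,\qquad \sum_{i=1}^m y_i=1, \tag{5a}
$$

$$
q_j>0,\qquad j=1,\dots,n, \tag{5b}
$$

$$
F(y)\ge r_i-\sum_{j=1}^n p_{ij}\log q_j,\qquad i=1,\dots,m. \tag{5c}
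$$

The proof is deferred to the appendix; it uses no result from the references.

To put (5) in the form we need, define, for vectors $u=(u_1,\dots,u_n)\ge0$ and inputs $y$,

$$
g_i(u)=b^{-r_i}\prod_{j=1}^n u_j^{\,p_{ij}},\qquad E(y)=b^{-F(y)}>0. \tag{6}
$$

We take $0^0=1$. The laws of exponents then hold for all nonnegative bases and exponents, and each $g_i$ is continuous on the whole of $u\ge0$. Solving (1) means minimizing $E$. For an input $y$, conditions (5b) and (5c) together are equivalent to

$$
g_i(q)\ge E(y),\qquad i=1,\dots,m. \tag{7}
$$

Indeed, (7) implies (5b), because every $q_j$ has a positive exponent in some $g_i(q)$; and when (5b) holds, (5c) is the logarithm of (7).

Our only tool is a form of the inequality between the arithmetic and geometric means, known in logarithmic form as Gibbs' inequality. It too is proved in the appendix.

**Lemma 1:** For every input $y$ and every probability vector $u=(u_1,\dots,u_n)$,

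$$
\prod_{i=1}^m g_i(u)^{y_i}\le E(y), \tag{8}
$$

with equality exactly when $u=yP$.

The extent of the simplification should be stated plainly. The mixing step is that of Refs. 7 and 8, and the products $g_i$ occur as the constraints of the geometric program which Chiang and Boyd (Ref. 1) derive by Lagrange duality. What we add is their use in the proof of Theorem 1 itself. Identity (4) gives way to the addition of exponents, the analysis of the limit gives way to the continuity of $x^a$ for $a\ge0$, and (5b) and (5c) are obtained in one step. Since $g_i(u)=b^{-D(p_i\|u)}$, this is a streamlining of the known argument and not a new principle. A reader who takes (4) and the semicontinuity of $D$ as given will find the two of about the same length.

The uniqueness theorem of Ref. 2 can be read off from (7) and (8).

**Theorem 2:** All solutions of (1) have the same output.

For if $y$ and $y'$ are solutions, then (7), applied to $y'$, gives

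$$
\prod_{i=1}^m g_i(y'P)^{y_i}\ge E(y')=E(y).
$$

Equality therefore holds in (8) with $u=y'P$, and so $y'P=yP$.

Since $F$ is continuous on a compact set, (1) has a solution; let $q^*$ be the common output of all solutions. The dual problem of Ref. 2, written in base $b$, is:

$$
\begin{aligned}
&\text{find } \alpha \text{ and } \omega=(\omega_1,\dots,\omega_n) \text{ which minimize } \alpha, \text{ subject to}\\
&\alpha\ge r_i-\sum_{j=1}^n p_{ij}\omega_j\quad(i=1,\dots,m),\qquad \sum_{j=1}^n b^{\omega_j}\le1.
\end{aligned} \tag{9}
$$

We show in the appendix that its only solution is $\alpha=C$, $\omega_j=\log q_j^*$. We also show that an input $y$ solves (1) exactly when $yP=q^*$ and $y_i=0$ for every $i$ whose constraint in (9) is strict at that solution. The last proviso is missing from the recovery rule (8) of Ref. 2, and it cannot be dropped. If the rows of $P$ are $(1,0)$, $(0,1)$ and $(\tfrac12,\tfrac12)$, then $y=(0,0,1)$ has the optimal output, yet $F(y)=0$ and $C=\log2$.

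## APPENDIX

**Proof of Lemma 1:** Let $q=yP$. Adding exponents and using (3), we find

$$
\prod_{i} g_i(u)^{y_i}=b^{-\sum_i y_ir_i}\prod_j u_j^{\,q_j}=E(y)\prod_{q_j>0}\left(\frac{u_j}{q_j}\right)^{q_j}.
$$

The last product is $1$ when $u=q$. In general, since $x\le e^{x-1}$, it is at most

$$
\exp\sum_{q_j>0}(u_j-q_j)\le1.
$$

As $x<e^{x-1}$ for $x\ne1$, equality requires $u_j=q_j$ whenever $q_j>0$. Then $u=q$, because both vectors sum to $1$. ∎

**Proof of Theorem 1:** We must show that an input $y$, with output $q$, minimizes $E$ exactly when (7) holds.

If (7) holds, then Lemma 1 gives, for every input $z$,

$$
E(z)\ge\prod_i g_i(q)^{z_i}\ge E(y).
$$

Conversely, let $y$ minimize $E$. Fix $i$ and $0<t<1$, and let $e_i$ be the $i$-th unit vector. The input $z=(1-t)y+te_i$ has output $v=(1-t)q+tp_i$. By Lemma 1, used first with equality for $z$ and then as an inequality for $y$,

$$
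E(y)\le E(z)=\Big[\prod_s g_s(v)^{y_s}\Big]^{1-t}g_i(v)^t\le E(y)^{1-t}\,g_i(v)^t.
$$

Hence $E(y)\le g_i(v)$. Letting $t\to0$ gives (7). ∎

It remains to verify the assertions about (9). By Theorem 1, the point $\alpha=C$, $\omega_j=\log q_j^*$ is feasible. Given any feasible $\alpha,\omega$, put $\sigma=\sum_j b^{\omega_j}\le1$ and $u_j=b^{\omega_j}/\sigma$. The constraints say that $g_i(u)\ge b^{-\alpha}/\sigma$ for all $i$. If $y^*$ solves (1), Lemma 1 therefore yields

$$
b^{-\alpha}\le b^{-\alpha}/\sigma\le\prod_i g_i(u)^{y_i^*}\le b^{-C}.
$$

Thus $\alpha\ge C$, and equality forces $\sigma=1$ and $u=q^*$.

Finally, every solution of (1) has output $q^*$, and for any input $y$ with that output, (3) gives

$$
C-F(y)=\sum_{i=1}^m y_i\Big[C-r_i+\sum_{j=1}^n p_{ij}\log q_j^*\Big].
$$

Each bracket is nonnegative by (5c). Hence $F(y)=C$ exactly when $y_i=0$ for every positive bracket, which is the stated proviso.

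## REFERENCES

1. M. Chiang and S. Boyd, "Geometric programming duals of channel capacity and rate distortion," *IEEE Trans. Inform. Theory*, Vol. 50, No. 2, pp. 245–258; 2004.

2. E. Eisenberg, "On channel capacity," Electronics Research Laboratory, University of California, Berkeley, November 1963.

3. Ky Fan, I. Glicksberg and A. J. Hoffman, "Systems of inequalities involving convex functions," *Proc. Am. Math. Soc.*, Vol. 8, pp. 617–622; 1957.

4. R. G. Gallager, *Information Theory and Reliable Communication*, John Wiley and Sons, New York, 1968.

5. J. H. B. Kemperman, "On the Shannon capacity of an arbitrary channel," *Indagationes Mathematicae (Proceedings)*, Vol. 77, pp. 101–115; 1974.

6. B. Nakiboğlu, "The Rényi capacity and center," arXiv:1608.02424, Section I-A.

7. Y. Polyanskiy and Y. Wu, *Lecture Notes on Information Theory*, M.I.T. course 6.441, 2016.

8. B. Schumacher and M. D. Westmoreland, "Optimal signal ensembles," *Phys. Rev. A*, Vol. 63, 022308; 2001. Also arXiv:quant-ph/9912122.

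9. F. Topsøe, "An information theoretical identity and a problem involving capacity," *Studia Sci. Math. Hungar.*, Vol. 2, pp. 291–292; 1967.
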